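# Survival estimation without smoothness when the covariate is a Brownian motion with drift

Claude

*Autonomous unpublished manuscript*

**Abstract**

A lifetime is right censored, and its hazard depends on the current value of a continuously monitored covariate. We take the covariate to be a Brownian motion with unknown drift on the $d$-dimensional torus. The hazard, the drift and the initial density are only assumed measurable and bounded, the density also from below. The censoring intensity is any bounded function of the past. For a covariate that does not move, such assumptions allow no uniformly consistent estimator of a survival probability. We show that in the present model the minimax rate is $n^{-1/2}$ for $d\le6$ and $n^{-4/(d+2)}$ for $d\ge6$. Root-$n$ estimators that are uniformly asymptotically normal with mean zero exist exactly when $d\le5$. We also find, for every $d$, the minimax rate for the conditional distribution given the initial covariate value. If $d\le3$ and the conditional density has a bounded second derivative in time, the conditional hazard can be estimated at the rate $n^{-2/5}$, as if there were no covariate.

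KEY WORDS: Dependent censoring; Hazard rate; Minimax rate; Nonparametric regression; Time dependent covariate.

## 1 Introduction

Suppose that a lifetime is observed under right censoring, together with a covariate that affects both failure and censoring. We ask what can be estimated when nothing is known about the form of these two effects, not even continuity.

The data come from $n$ independent and identically distributed subjects, followed over the period $[0,1]$. Subject $i$ has a lifetime $Y_i>0$, a censoring time $C_i>0$ and a $d$-dimensional covariate process $X_i(t)$. Put $T_i=\min(Y_i,C_i)$, $\delta_i=I(Y_i\le C_i)$ and $R_i(t)=I(T_i>t)$. We observe the path of $X_i$ up to time $T_i\wedge1$, and we observe $(T_i,\delta_i)$ if $T_i\le1$. A subject alive at time $t$ fails at rate $\alpha(t,X_i(t))$. The objects of interest are the conditional distribution function
$$F_x(t)=1-E\Big[\exp\Big\{-\int_0^t\alpha(s,X(s))\,ds\Big\}\,\Big|\,X(0)=x\Big],$$
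its density $f_x$ and hazard function $\lambda_x$, and the marginal distribution function $F(t)=P(Y\le t)$.

For covariates that are constant in time, Beran (1981) estimated $F_x$ by smoothing over the covariate space. Van Keilegom and Veraverbeke (2001) studied the hazard estimator that results from smoothing also over time. For $d=1$ it converges at rate $n^{-1/3}$, under differentiability conditions that involve both the lifetime and the censoring distribution. McKeague and Utikal (1990) and Nielsen and Linton (1995) allow time dependent covariates, and the optimal rate for a twice differentiable $\alpha$ is again $n^{-1/3}$. In these results the movement of the covariate is extra generality and brings no gain.

With constant covariates, some such condition is needed even for $F$. Robins and Ritov (1997) showed that uniformly consistent estimation is impossible when both the outcome and the mechanism that hides it depend arbitrarily on a continuous covariate. In the related missing data problem, the rate $n^{-1/2}$ requires an average smoothness of at least $d/4$ (Robins et al. (2009)). The usual remedy is a working model, as in Robins and Rotnitzky (1992) and Zeng (2004).

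We show that random movement of the covariate can replace all of these conditions. Our covariate is a diffusion, as in the mortality model of Woodbury and Manton (1977). More precisely, it is a Brownian motion with drift on the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$, a state space chosen to avoid boundary effects. Every unknown function is subject only to bounds; see (C1)-(C4) below. The minimax mean absolute errors have the following exact orders.

| Target | Dimension | Minimax rate |
|---|---|---|
| $F(1)$ | $d\le6$ | $n^{-1/2}$ |
| $F(1)$ | $d\ge6$ | $n^{-4/(d+2)}$ |
| $F_x(1)$ | $d=1$ | $n^{-1/2}$ |
| $F_x(1)$ | $d=2$ | $(n^{-1}\log n)^{1/2}$ |
| $F_x(1)$ | $d\ge3$ | $n^{-2/(d+2)}$ |
| $\lambda_x(t)$, with $f_x''$ bounded near $t$ | $d\le3$ | $n^{-2/5}$ |

Constant covariates are not part of this model, so there is no conflict with the negative results above.

The closest earlier gains from a moving covariate appear to be those of Nielsen (2000) and Bagkavos et al. (2025). They obtain parametric rates for future conditional hazards when $\alpha$ is a smooth function of the covariate alone. In reinforcement learning, Mou (2025) showed that ellipticity leads to fast rates for value functions, with smooth coefficients and without censoring. In our model $\alpha$ depends arbitrarily on both arguments, and cannot itself be estimated uniformly consistently.

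Our basic estimator is a version of Efron's (1967) redistribution to the right. Malani (1995) proposed giving the weight of a censored subject to subjects with similar marker values. We do this in a way that preserves the centre of mass. Let
$$\ell_n=(\log n)^4,\qquad h=(\ell_n/n)^{1/d}.$$
For a subject $i$ at risk just before $t$, consider the $2^d$ open cubes of side $h$ that have $X_i(t)$ as a vertex. Suppose each cube contains a subject at risk just before $t$, and form the centroid of these subjects in each cube. There is one centroid in every orthant around $X_i(t)$, so $X_i(t)$ is a convex combination of them. Take the coefficients of least Euclidean norm, and divide each coefficient equally among the subjects at risk in its cube. This defines weights $\omega_{ij}(t)\ge0$ with
$$\sum_j\omega_{ij}(t)=1,\qquad \sum_j\omega_{ij}(t)\{X_j(t)-X_i(t)\}=0.\tag{1.1}$$
In all other cases we put $\omega_{ij}(t)=0$.

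Choose initial weights $W_i(0)$ and *mixing times* $0<t_1<\dots<t_m<1$, and put $t_0=0$, $t_{m+1}=1$. The weights change only as follows.

- When subject $i$ fails, its weight is deposited at $T_i$ and $W_i$ becomes zero.
- When subject $i$ is censored at time $t$, each $j$ receives $W_i(t-)\omega_{ij}(t)$ and $W_i$ becomes zero.
- At a mixing time, all subjects pass on their weights at once: $W_j(t_k)=\sum_iW_i(t_k-)\omega_{ij}(t_k)$.

The estimator is
$$\hat F(t)=\sum_{i=1}^nW_i(T_i-)\,\delta_i\,I(T_i\le t).\tag{1.2}$$

Section 2 gives a martingale representation of (1.2), which we apply to $F_x$ and $\lambda_x$ in Section 3. In Section 4 we correct the bias of the marginal estimator, as is needed for $d\ge4$. Asymptotic normality is proved in Section 5 and the lower bounds in Section 6.

## 2 Martingale representation

Each subject carries a filtration $(\mathcal F_t)$, which may include unobserved variables, and $X$ is defined on all of $[0,1]$. Fix $A\ge2$, and let $\mathcal P$ be the class of models that satisfy the following conditions on $[0,1]$.

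(C1) $X(0)$ has a density $p_0$ with $A^{-1}\le p_0\le A$.

(C2) $dX(t)=\beta(t,X(t))\,dt+dB(t)$, where $B$ is a standard $(\mathcal F_t)$-Brownian motion and $\beta$ is a Borel function with $|\beta|\le A$.

(C3) $I(Y\le t)$ has $(\mathcal F_t)$-intensity $I(Y\ge t)\alpha(t,X(t))$, where $\alpha$ is a Borel function with $0\le\alpha\le A$.

(C4) $I(C\le t)$ has an $(\mathcal F_t)$-intensity bounded by $A$, and $P(Y=C\le1)=0$.

All bounds and limits are uniform over $\mathcal P$, and $n$ is taken large. The letters $K$ and $c$ denote positive constants that depend on $A$ and $d$; a subscript indicates further dependence. An event is *negligible* if its probability is $O(n^{-j})$ for every $j$. We write $\|\cdot\|$ for the supremum norm and $\|\cdot\|_2$ for the $L^2$ norm. Distances on $\mathbb T$ are maximum-coordinate distances. When several subjects are involved, $\mathcal F_t$ is their joint filtration.

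We use two groups of standard facts. First, $X$ is Markov with respect to $(\mathcal F_t)$ (Stroock and Varadhan (1979)). Its transition density $\pi_{s,t}(x,y)$ satisfies two-sided Gaussian bounds, and is equicontinuous when $t-s$ is bounded away from zero (Aronson (1968)). In particular,
$$\pi_{s,t}\le K(t-s)^{-d/2},\qquad c\le\int\pi_{s,t}(x,y)\,dx\le K.\tag{2.1}$$

Second, let $H_s$ be the semigroup of Brownian motion on $\mathbb T$. Take an even Schwartz function $\chi$ whose Fourier transform has compact support and equals one near the origin. Let $\chi_l$ be the periodization of $2^{ld}\chi(2^l\cdot)$, and put $\psi_0=\chi_0$, $\psi_l=\chi_l-\chi_{l-1}$ and $r_l=2^{-l}$. For $j\le3$ and $0\le s\le1$,
$$\|\nabla^jH_s\psi_l\|_{L^1}+r_l^{d/2}\|\nabla^jH_s\psi_l\|_2\le Kr_l^{-j}e^{-cs/r_l^2},\qquad|\nabla^j\psi_l|\le Kr_l^{-j}\Psi_l,\tag{2.2}$$
where $\Psi_l(y)=r_l^{-d}(1+|y|/r_l)^{-d-1}$; see Bahouri, Chemin and Danchin (2011, Section 2.1). Define $Gg(t)=\int_t^1H_{v-t}g(v)\,dv$ and $G_lg=\psi_l*Gg$. Then $G=\sum_lG_l$, and
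$$\|\nabla^jG_lg(t)\|\le Kr_l^{-j}\int_t^1e^{-c(v-t)/r_l^2}\|g(v)\|\,dv\le Kr_l^{2-j}\sup_{v\ge t}\|g(v)\|.\tag{2.3}$$

Let $p_t$ and $q_t$ be the subdensities of $X(t)$ on the events $\{T>t\}$ and $\{Y>t\}$. By (2.1), the density of $X(t)$ lies between two positive constants. For continuous $f\ge0$, the process $e^{2As}R(s)E\{f(X(t))\mid\mathcal F_s\}$ is a submartingale, because its last factor is a continuous martingale. Hence
$$c\le p_t\le q_t\le K.\tag{2.4}$$
Itô's formula for $R(s)H_{t-s}f(X(s))$ gives
$$p_t=H_tp_0-\int_0^tH_{t-s}\nu_s\,ds-\int_0^t\nabla\cdot H_{t-s}\{\beta(s)p_s\}\,ds,\qquad0\le\nu_s\le2Ap_s,$$
and a similar formula holds for $q_t$. So $p$ and $q$ are equicontinuous on $[\epsilon,1]\times\mathbb T$ for each $\epsilon>0$. By (2.2), also $\|\psi_l*p_t\|\le Kr_lt^{-1/2}$, and therefore
$$\|p_t-\chi_k*p_t\|\le K\varepsilon_k(t),\qquad\varepsilon_k(t)=\min(1,r_kt^{-1/2}).\tag{2.5}$$

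Call a time $t$ *regular* if every rectangle $\mathcal Q$ with sides at most $2h$ satisfies
$$\Big|\sum_jR_j(t-)I(X_j(t)\in\mathcal Q)-n\int_{\mathcal Q}p_t\Big|\le\ell_n^{3/4},\qquad\sum_jI(X_j(t)\in\mathcal Q)\le K\ell_n.\tag{2.6}$$
Bracket the rectangles by those of a grid with mesh $n^{-2}$ and apply Bernstein's inequality. This shows that a fixed $t$ is irregular with probability at most $n^Ke^{-c(\log n)^2}$. Regularity is predictable, and the total censoring intensity is at most $nA$. So, for $m\le n$, all censoring times and mixing times are regular outside a negligible event.

Write
$$\Delta_{it}v=v(X_i(t))-\sum_j\omega_{ij}(t)v(X_j(t))$$
for subjects at risk just before $t$. In the proofs we set $\omega_{ij}(t)=0$ and $\Delta_{it}=0$ at irregular times, which changes the estimators only on a negligible event. Then (1.1), (2.4) and (2.6) give, at all times,
$$\omega_{ij}\le K\ell_n^{-1}I(|X_i-X_j|\le h),\qquad\sum_i\omega_{ij}\le K,\qquad|\Delta_{it}v|\le K\min(\|v\|,h^2\|\nabla^2v\|).\tag{2.7}$$
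The matrix $(\omega_{ij})$ has bounded row and column sums, so it and its transpose are bounded operators for the $\ell^2$ and $\ell^4$ norms.

In the rest of this section the initial weights are nonnegative and $\mathcal F_0$-measurable, with sum at most $K$. Their sum never increases. Put
$$S_k=E\sum_jW_j(t_k)^2,\qquad\hat q_k(y)=\sum_iW_i(t_k)\pi_{t_k,t_{k+1}}(X_i(t_k),y).$$

**Lemma 2.1** *Assume (C1)-(C4). For $t_k\le t<t_{k+1}$, let $V_j(t)$ be the weight that $j$ receives during $(t_k,t]$. Then, for $\kappa=2,4$,*
$$E\sum_jV_j(t)^\kappa\le K(t-t_k)E\sum_jW_j(t_k)^\kappa,\qquad E\sum_jW_j(t)^\kappa\le K^{m+1}E\sum_jW_j(0)^\kappa.\tag{2.8}$$
*Moreover, for $k<m$,*
$$S_{k+1}\le K(t_{k+1}-t_k+\ell_n^{-1})S_k+Kn^{-1}E\|\hat q_k\|_2^2.\tag{2.9}$$

**Proof.** Let $\bar W=W(t_k)+V$, so that $W\le\bar W$. Censoring of $i$ increases $\sum_j\bar W_j^\kappa$ by at most $K\sum_j\omega_{ij}(\bar W_i^\kappa+\bar W_j^\kappa)$. By (2.7), the sum of these increments over $i$ is at most $K\sum_j\bar W_j^\kappa$. Condition (C4) and Gronwall's lemma give
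$$E\sum_j\bar W_j(t)^\kappa\le e^{K(t-t_k)}E\sum_jW_j(t_k)^\kappa.$$
Now $V_j^\kappa\le\bar W_j^\kappa-W_j(t_k)^\kappa$, and each mixing step is a bounded operator. This proves (2.8).

For (2.9), bound $W(t_{k+1}-)$ by $W(t_k)+V$. After mixing, $V$ contributes at most $K(t_{k+1}-t_k)S_k$. By (2.7), $W(t_k)$ contributes at most
$$K\ell_n^{-1}E\sum_{i,i'}W_i(t_k)W_{i'}(t_k)I(|X_i(t_{k+1})-X_{i'}(t_{k+1})|\le2h).$$
The diagonal terms give $K\ell_n^{-1}S_k$. Given $\mathcal F_{t_k}$, the subjects move independently, so the other terms give at most $K\ell_n^{-1}h^dE\|\hat q_k\|_2^2$. ∎

Let $\tau\le1$, let $\varphi$ be a bounded function of time, and let $f\in C^2(\mathbb T)$. Consider the equation
$$u(t)=H_{\tau-t}f+\int_t^\tau H_{v-t}g(v)\,dv,\qquad g=\alpha(\varphi-u)+\beta\cdot\nabla u.\tag{2.10}$$
Since $\|\nabla H_sv\|\le Ks^{-1/2}\|v\|$, successive approximation gives a unique solution that is bounded in $C^1(\mathbb T)$. At time $t$ it satisfies
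$$|u|+|\nabla u|+|g|\le K\bar\varphi(t),\qquad\bar\varphi(t)=\|f\|_{C^1}+|\varphi(t)|+\int_t^\tau\frac{|\varphi(v)|}{(v-t)^{1/2}}\,dv.\tag{2.11}$$

Put $U(t)=u(t,X(t))I(Y>t)+\varphi(Y)I(Y\le t)$. Apply Itô's formula to a spatial mollification of $u$, and pass to the limit, using that $X(t)$ has a density for $t>0$. The result is
$$dU(t)=I(Y\ge t)\nabla u\cdot dB(t)+(\varphi-u)\{dI(Y\le t)-I(Y\ge t)\alpha\,dt\}.$$
Thus $U$ and $M(t)=U(t\wedge C)$ are martingales, and $d\langle M\rangle\le K\bar\varphi^2dt$. In particular,
$$Eu(0,X(0))=\int_0^\tau\varphi\,dF+\int fq_\tau.$$
The same argument for a subject started at $x$ gives $u(0,x)=\int_0^\tau\varphi\,dF_x$ when $f=0$.

Let $D_i(t)$ count the occasions up to time $t$ on which subject $i$ passes on its weight, by censoring or by mixing. For a function $v(t,y)$ define
$$\mu(v)=\sum_i\int_{(0,\tau]}W_i(t-)\,\Delta_{it}v(t)\,dD_i(t).$$
The functional $\mu$ can be computed from the data. For a nonrandom $\zeta\ge0$, (C4) gives
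$$E\sum_i\int W_i(t-)\zeta(t)\,dD_i(t)\le K\int_0^1\zeta(t)\,dt+K\sum_{k=1}^m\zeta(t_k).\tag{2.12}$$

**Theorem 2.2** *Assume (C1)-(C4). Outside a negligible event,*
$$\int_0^\tau\varphi\,d\hat F+\sum_iW_i(\tau)f(X_i(\tau))=\sum_iW_i(0)u(0,X_i(0))+\sum_i\int_0^\tau W_i(t-)\,dM_i(t)-\mu(u),$$
*where $E|\mu(u)|\le K(m+1)(\|\varphi\|+\|f\|_{C^2})h^2\log n$.*

**Proof.** Consider the process $\int_0^t\varphi\,d\hat F+\sum_iW_i(t)u(t,X_i(t))$. Movement and failures change it by $\sum_iW_i(t-)\,dM_i(t)$. When $i$ passes on its weight at a regular time, it changes by $-W_i(t-)\Delta_{it}u(t)$. This proves the identity. By (2.3) and (2.7),
$$|\Delta_{it}u(t)|\le Kh^2\|f\|_{C^2}+K\|g\|\sum_l\min(r_l^2,h^2).$$
The last sum is at most $Kh^2\log n$, and (2.11) and (2.12) give the bound. ∎

## 3 The conditional distribution and hazard function

Fix $x\in\mathbb T$ and let $h_0=n^{-1/(d+2)}$. Define
$$\rho_n=\Big\{\frac1n\int_0^1(s+h_0^2)^{-d/2}ds\Big\}^{1/2}.$$
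This has order $n^{-1/2}$ for $d=1$, $(n^{-1}\log n)^{1/2}$ for $d=2$, and $n^{-2/(d+2)}$ for $d\ge3$.

As initial weights we take those of local quadratic regression at $x$, with a uniform kernel on $\{|X_i(0)-x|\le h_0\}$. They are set to zero if the fit is not defined. The mixing times are the numbers $t_k=2^{k-1}h_0^2$ that are less than one. Denote the resulting estimator (1.2) by $\hat F_x$.

For the hazard, let $K_0$ be a bounded symmetric probability density with compact support, let $b_n=n^{-1/5}$, and put
$$\hat\lambda_x(t)=\frac{b_n^{-1}\int K_0\{(t-s)/b_n\}\,d\hat F_x(s)}{\max\{1-\hat F_x(t),e^{-A}\}}.$$
As a last step, $\hat F_x(t)$ is truncated to $[0,1]$ and $\hat\lambda_x(t)$ to $[0,A]$.

**Theorem 3.1** *Assume (C1)-(C4).*

*(i) For all $x$ and all $t\le1$, $E|\hat F_x(t)-F_x(t)|\le K\rho_n$.*

*(ii) Let $d\le3$ and $0<t<1$, and suppose that $|f_x''|\le A$ on a fixed neighbourhood of $t$. Then $E|\hat\lambda_x(t)-\lambda_x(t)|\le Kn^{-2/5}$, where $K$ also depends on $t$ and $K_0$.*

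**Proof.** By (C1), the normalized Gram matrix of the local fit has expectation bounded below by a multiple of the identity. Since $nh_0^d$ is a positive power of $n$, Bernstein's inequality shows that, outside a negligible event,
$$\max_i|W_i(0)|\le K(nh_0^d)^{-1},\qquad\sum_i|W_i(0)|\le K.$$
We may replace the weights by zero on that event. The estimator is linear in the initial weights, so Section 2 applies to their positive and negative parts separately.

For either part, put $y_k=n(t_k+h_0^2)^{d/2}S_k$. Then $y_0\le K$. By (2.1), $\|\hat q_k\|_2^2\le K(t_{k+1}-t_k)^{-d/2}$, so (2.9) yields
$$y_{k+1}\le K(t_{k+1}+\ell_n^{-1})y_k+K.$$
The coefficient of $y_k$ is at most $1/2$, except for a bounded number of final indices. Hence $y_k\le K$ for all $k$, and by (2.8)
$$E\sum_jW_j(s)^2\le Kn^{-1}(s+h_0^2)^{-d/2}.\tag{3.1}$$

For (i), apply Theorem 2.2 with $\tau=1$, $f=0$ and $\varphi=I_{[0,t]}$. By (3.1), the martingale term has variance at most $K\rho_n^2$. Since $m\le K\log n$, we have $E|\mu(u)|\le Kh^2(\log n)^2=o(\rho_n)$. The initial weights reproduce quadratic polynomials, so (2.3) with $j=0$ and $j=3$ gives
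$$\Big|\sum_iW_i(0)u(0,X_i(0))-u(0,x)\Big|\le K\sum_l\min(r_l^2,h_0^3/r_l)\le Kh_0^2\le K\rho_n.\tag{3.2}$$

For (ii), take $\varphi(s)=b_n^{-1}K_0\{(t-s)/b_n\}$. The function $\bar\varphi$ is bounded on $[0,t/2]$, and Young's inequality gives $\int\bar\varphi\le K$ and $\int\bar\varphi^2\le K/b_n$. The first inequality in (2.3) then shows that (3.2) remains valid. The martingale term has variance at most $K\rho_n^2+K(nb_n)^{-1}$. Next,
$$E|\mu(u)|\le Kb_n^{-1}h^2(\log n)^2=o(n^{-2/5}),$$
because $d\le3$. Finally, $|\int\varphi\,dF_x-f_x(t)|\le Kb_n^2$. So the numerator of $\hat\lambda_x(t)$ estimates $f_x(t)$ with error of order $n^{-2/5}$. Part (i) and the bound $1-F_x(t)\ge e^{-A}$ take care of the denominator. ∎

## 4 Bias correction for the marginal distribution

From now on $W_i(0)=1/n$ and $t_k=k/(m+1)$, where $m\ge0$ is fixed. In (2.10) we take $\tau=1$, $\varphi=1$ and $f=0$, so that $u=Gg$. For $d\le3$ the term $\mu(u)$ in Theorem 2.2 is $o_P(n^{-1/2})$, and we put $F_n^*=\hat F(1)$.

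For $d\ge4$ we estimate $\mu(u)=\sum_l\mu(G_lg)$ from a second, independent sample of size $n$. Splitting the data in this way does not affect rates. The function $g$ cannot be estimated pointwise. We construct instead estimators $\hat g_k$ of its linear functionals, whose bias decreases and whose variance increases with $k$. The recursion borrows the idea of multilevel Picard iteration (E et al. (2019)), and it plays the part of the higher order corrections of Robins et al. (2008).

Let $k_0$, $l_0$ and $L$ be the integer parts of the binary logarithms of $n^{1/(d+2)}$, $n^{1/d}$ and $n^{2/(d+2)}$. Put
$$\vartheta=2+\frac1d,\qquad a=\frac{d-3}{\vartheta},\qquad j(l)=L-\max(l,l_0),\qquad k(l)=\lceil\vartheta j(l)\rceil,\qquad k_1=k(0),$$
and fix $\eta\in(2/\vartheta,1)$. Then $2^{k_1}$ has order $n^{\vartheta(d-2)/\{d(d+2)\}}$. Since $\vartheta(d-2)<2d$ and $\vartheta(d-a)=d+4$, we have for $k\le k_1$
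$$r_{k_0}^2\le Kr_k,\qquad 2^{kd}/n\le Kn^{-8/\{d(d+2)\}}2^{ak}.\tag{4.1}$$

Half of the second sample is used for a pilot estimator $\hat p_t(y)$. This is the average of $R(t')\chi_{k_0}(y-X(t'))$ at time $t'=\lceil nt\rceil/n$, truncated to the interval in (2.4). By Bernstein's inequality on a polynomially fine grid in $y$, the averages deviate from their means by at most $Kr_{k_0}\log n$, outside a negligible event. By Itô's formula, $\chi_{k_0}*p_t$ is Lipschitz in $t$ with constant $Kr_{k_0}^{-2}$, and $r_{k_0}^{-2}/n\le Kr_{k_0}$. Together with (2.5), this shows that outside a negligible event
$$\|\hat p_t-p_t\|\le K\varepsilon_{k_0}(t)^\eta\qquad\text{for all }t.\tag{4.2}$$
We condition on such a $\hat p$ for the rest of the section.

From the other half take, for each $k\le k_1$, two groups of size $n_k=\lfloor n/\{8(k+1)^2\}\rfloor$, all of them disjoint. For a function $\Phi=(\Phi_0,\Phi_1)$ with values in $\mathbb R\times\mathbb R^d$, let $J_k(\Phi)$ be the average over the first group of
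$$\delta I(T\le1)\Phi_0(T,X(T))+\int_0^{T\wedge1}\Phi_1(t,X(t))\cdot dX(t).$$
Let $\tilde p_k(t,y)$ be the average of $R(t)\chi_k(y-X(t))$ over the second group. Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2([0,1]\times\mathbb T)$. By (C2), (C3) and (2.4),
$$EJ_k(\Phi)=\langle p\,(\alpha,\beta),\Phi\rangle,\qquad\operatorname{Var}J_k(\Phi)\le K\|\Phi\|_2^2/n_k,\tag{4.3}$$
$$E\tilde p_k=\chi_k*p,\qquad\operatorname{Var}\tilde p_k(t,y)\le K2^{kd}/n_k,\qquad\operatorname{Var}\langle\tilde p_k,\phi\rangle\le K\|\phi\|_2^2/n_k.\tag{4.4}$$

Put $Z=(1-u,\nabla u)$, $\mathcal G_l=(-G_l,\nabla G_l)$ and $e_0=(1,0,\dots,0)$. Then
$$Z=e_0+\sum_l\mathcal G_lg,\qquad g=(\alpha,\beta)\cdot Z,$$
so $J_k(\phi Z/p)$ would be an unbiased estimator of $\langle g,\phi\rangle$. We replace $Z/p$ by an estimate. For $k=0,\dots,k_1$, and with $k'=\min(k,k_0)$, define
$$\hat Z_k=e_0+\sum_{l<k}\mathcal G_l\hat g_{k-1-l},\qquad\hat Q_k=\frac{\hat Z_k}{\hat p}+\hat Z_{k'}\,\frac{\hat p-\tilde p_k}{\hat p^2},\qquad\hat g_k(\phi)=J_k(\phi\hat Q_k).\tag{4.5}$$
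Here $\mathcal G_l\hat g(t,y)$ means the functional $\hat g$ applied to the kernel of $\mathcal G_l$ at $(t,y)$. Since $\psi_l$ is a trigonometric polynomial, this involves only finitely many Itô integrals over $(t,1]$. Their integrands are piecewise continuous, so they can be computed path by path (Karandikar (1995)). The corrected estimator is
$$F_n^*=\hat F(1)+\sum_{l=0}^L\mu(G_l\hat g_{k(l)}).$$

**Lemma 4.1** *Assume (C1)-(C4) and $d\ge4$. For $k\le k_1$ we have $E\hat g_k(\phi)=\langle\bar g_k,\phi\rangle$, where*
$$\|\bar g_k(t)-g(t)\|\le K2^{-\eta k}t^{-\eta},\qquad\operatorname{Var}\hat g_k(\phi)\le K2^{ak}n^{-1}\|\phi\|_2^2.$$

**Proof.** We use induction on $k$, with the time weight $e^{\Gamma(1-t)}$. In this proof $K$ does not depend on $\Gamma$. By (2.2), the kernel of $\mathcal G_l$ at time lag $s$, multiplied by $e^{-\Gamma s}$, has space-time $L^1$ norm at most $K2^l/(4^l+\Gamma)$. Since $\eta<1$,
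$$o_\Gamma:=\sum_{l\ge0}\frac{2^{(1+\eta)l}}{4^l+\Gamma}\to0\qquad(\Gamma\to\infty).$$
Note also that $J_k$, $\tilde p_k$ and the pair $(\hat Z_k,\hat Z_{k'})$ are independent.

*Bias.* Let $\zeta_k=\varepsilon_k^\eta+\varepsilon_{k_0}^{2\eta}$. This function is nonincreasing in $t$, and
$$r_k\le\zeta_k\le2,\qquad\zeta_{k-1-l}\le2^{\eta(l+1)}\zeta_k,\qquad\varepsilon_{k'}^\eta\zeta_{k'}\le2\zeta_k.$$
Suppose that $\|\bar g_i(t)-g(t)\|\le K_1e^{\Gamma(1-t)}\zeta_i(t)$ for all $i<k$. The bias
$$z_k=E\hat Z_k-Z=\sum_{l<k}\mathcal G_l(\bar g_{k-1-l}-g)-\sum_{l\ge k}\mathcal G_lg$$
then satisfies
$$\|z_k(t)\|\le K\{o_\Gamma K_1e^{\Gamma(1-t)}+1\}\zeta_k(t),$$
and the same bound holds with $k'$ in place of $k$. By (4.3), $\bar g_k-g=(\alpha,\beta)\cdot(pE\hat Q_k-Z)$, and direct calculation gives
$$pE\hat Q_k-Z=\frac p{\hat p}z_k+\frac{p(\hat p-\chi_k*p)}{\hat p^2}z_{k'}+\Big\{\frac{p(p-\chi_k*p)}{\hat p^2}-\Big(1-\frac p{\hat p}\Big)^2\Big\}Z.$$
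By (2.5) and (4.2), $|\hat p-\chi_k*p|\le K\varepsilon_{k'}^\eta$, and the expression in braces is at most $K\zeta_k$ in absolute value. Hence
$$\|\bar g_k(t)-g(t)\|\le K\{o_\Gamma K_1e^{\Gamma(1-t)}+1\}\zeta_k(t).$$
The induction closes if $Ko_\Gamma\le1/2$ and $K_1=2K$. By (4.1), $\zeta_k(t)\le K2^{-\eta k}t^{-\eta}$, which proves the first bound. We have also shown that $\|E\hat Z_k\|\le K_\Gamma$.

*Variance.* Let $\|\phi\|_\Gamma=\|e^{\Gamma(1-t)}\phi\|_2$, and write sd for standard deviation. Suppose that, for some $K_2\ge1$ and all $i<k$,
$$\operatorname{sd}\hat g_i(\phi)\le K_22^{ai/2}n^{-1/2}\|\phi\|_\Gamma.$$
By (2.2), the kernel of $\mathcal G_l$ at a point has $L^2$ norm at most $K2^{ld/2}$. Minkowski's inequality and $a<d$ give
$$E|\hat Z_k(t,y)|^2\le K_\Gamma(1+K_2^22^{kd}/n).$$
By Young's inequality we also have
$$\operatorname{sd}\langle\hat Z_k,\Phi\rangle\le Ko_\Gamma K_22^{ak/2}n^{-1/2}\|\Phi\|_\Gamma.\tag{4.6}$$
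Both bounds hold with $k'$ in place of $k$ as well. Since $2^{k_0d}/n\to0$, we have $E|\hat Z_{k'}(t,y)|^2\le K_\Gamma$ once $n$ is large in terms of $K_2$. With (4.4) and (4.1), it follows for such $n$ that
$$n_k^{-1}E|\hat Q_k(t,y)|^2\le K_\Gamma n_k^{-1}(1+K_2^22^{kd}/n_k)\le K_\Gamma2^{ak}/n,$$
where the last constant does not depend on $K_2$. Conditioning on $\hat Q_k$ and using (4.3), we obtain
$$\operatorname{sd}\hat g_k(\phi)\le K_\Gamma2^{ak/2}n^{-1/2}\|\phi\|_2+\operatorname{sd}\langle\hat Q_k,\phi\,p\,(\alpha,\beta)\rangle.$$

In the last term, split $\tilde p_k$ into its mean and its centred part. By (4.4), the centred part contributes at most $K_\Gamma n_k^{-1/2}\|\phi\|_2$. What remains consists of $\hat Z_k$ and $\hat Z_{k'}$ multiplied by nonrandom functions bounded by $K$, so (4.6) applies. Altogether,
$$\operatorname{sd}\hat g_k(\phi)\le(K_\Gamma+Ko_\Gamma K_2)2^{ak/2}n^{-1/2}\|\phi\|_\Gamma.$$
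Choose first $\Gamma$ so that $Ko_\Gamma\le1/2$ in both parts of the proof, then $K_2=2K_\Gamma+1$, and then $n$ large. This closes the induction. ∎

**Theorem 4.2** *Assume (C1)-(C4) and fix $m\ge0$. Outside a negligible event, $F_n^*-F(1)=\Xi_n+\mathcal R_n$, where*
$$\Xi_n=\frac1n\sum_{i=1}^n\{u(0,X_i(0))-F(1)\}+\sum_{i=1}^n\int_0^1W_i(t-)\,dM_i(t),\qquad E\Xi_n^2\le K_m/n.$$
*The remainder satisfies $E|\mathcal R_n|=o(n^{-1/2})$ for $d\le3$ and $E|\mathcal R_n|\le K_mn^{-4/(d+2)}$ for $d\ge4$. Consequently, if $m=0$ and $F_n^*$ is truncated to $[0,1]$, then for every $d$*
$$\sup_{\mathcal P}E|F_n^*-F(1)|\le K\big(n^{-1/2}+n^{-4/(d+2)}\big).$$

**Proof.** Theorem 2.2 and (2.8) give the bound on $\Xi_n$ and the case $d\le3$. For $d\ge4$, define $\mu_l\in L^2([0,1]\times\mathbb T)$ by $\langle\mu_l,\phi\rangle=\mu(G_l\phi)$. Then
$$\mathcal R_n=-\sum_{l>L}\mu(G_lg)+\sum_{l\le L}\mu\{G_l(\bar g_{k(l)}-g)\}+\sum_{l\le L}\{\hat g_{k(l)}(\mu_l)-\langle\bar g_{k(l)},\mu_l\rangle\}.\tag{4.7}$$
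We show that each sum has mean absolute value at most $K_mr_L^2$, which is of order $n^{-4/(d+2)}$. For the first sum this follows from (2.3) and (2.12).

By (2.3), (2.7), (2.12) and Lemma 4.1, term $l$ of the second sum has mean absolute value at most $K_m\min(r_l,h)^22^{-\eta k(l)}$. For $l\ge l_0$ this is at most
$$K_mr_L^2\,2^{-(\eta\vartheta-2)j(l)},$$
which is summable because $\eta\vartheta>2$. For $l<l_0$, use $h\le Kr_{l_0}\log n$. These terms together are at most $K(\log n)^3$ times the bound at $l=l_0$. They are therefore $o(r_L^2)$, since $2^{j(l_0)}$ has the order of a positive power of $n$.

For the third sum we first prove
$$E\|\mu_l\|_2^2\le K_m\,r_l^2\min(1,h^2/r_l^2)^2\{1+(nr_l^d)^{-1}\}.\tag{4.8}$$
Let $f_{it}(z)=\Delta_{it}\psi_l(\cdot-z)$, so that
$$\mu_l(v,\cdot)=\sum_i\int W_i(t-)I(v>t)H_{v-t}f_{it}\,dD_i(t).$$
If $f$ has its spectrum within that of $\psi_l$, Plancherel's identity shows that $I(v>t)H_{v-t}f$ has space-time $L^2$ norm at most $Kr_l\|f\|_2$. Split $D_i$ into its censoring martingale, the compensator and the $m$ mixing jumps. Apply the martingale isometry to the first part and Minkowski's inequality to the other two. This gives
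$$E\|\mu_l\|_2^2\le K_mr_l^2\sup_tE\Big\|\sum_iW_i(t-)|f_{it}|\Big\|_2^2.$$

By (2.2), and by (1.1) and Taylor's formula when $r_l\ge h$,
$$\sum_iW_i(t-)|f_{it}|\le K\min(1,h^2/r_l^2)\sum_jW_j'\,\Psi_l(X_j(t)-\cdot),$$
where $W_j'=W_j(t-)+\sum_iW_i(t-)\omega_{ij}(t)$. The squared $L^2$ norm of the last sum is at most $\sum_jW_j'^2\Sigma_j$, with
$$\Sigma_j=\sum_{i=1}^n(\Psi_l*\Psi_l)(X_i(t)-X_j(t)).$$
The function $\Psi_l*\Psi_l$ is bounded by $Kr_l^{-d}$ and has integral at most $K$. The $X_i(t)$ are independent with bounded densities. Hence $E\Sigma_j^2\le K(n+r_l^{-d})^2$. Also $E\sum_jW_j'^4\le K_mn^{-3}$ by (2.7) and (2.8). The Cauchy-Schwarz inequality now gives (4.8).

The two samples are independent. By Lemma 4.1, term $l$ of the third sum in (4.7) therefore has mean absolute value at most $K2^{ak(l)/2}n^{-1/2}(E\|\mu_l\|_2^2)^{1/2}$. For $l\ge l_0$ we have $nr_l^d\le K$, and this bound is at most
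$$K_m2^{(d-3)j(l)/2}\,n^{-1}r_l^{1-d/2}\le K_mr_L^2\,2^{-j(l)/2},$$
because $n$ has order $r_L^{-(d+2)/2}$. These terms are summable. For $l<l_0$, the right side of (4.8) is at most $K_mh^2$. Those terms together are at most $K(\log n)^2$ times the bound at $l=l_0$, which is again $o(r_L^2)$. ∎

## 5 Asymptotic normality

Let $w_t=q_t/p_t$ and
$$\xi=u(0,X(0))-F(1)+\int_0^1w_t(X(t))\,dM(t).$$
This variable has mean zero and uniformly bounded moments of every order. Its variance is
$$\sigma^2=\operatorname{Var}u(0,X(0))+\int_0^1\!\!\int_{\mathbb T}\frac{q_t^2}{p_t}\{|\nabla u|^2+\alpha(1-u)^2\}\,dy\,dt.$$

**Theorem 5.1** *Assume (C1)-(C4) and $d\le5$. There is a sequence $m=m_n\to\infty$, depending only on $A$ and $d$, such that uniformly over $\mathcal P$*
$$F_n^*-F(1)=\frac1n\sum_{i=1}^n\xi_i+o_P(n^{-1/2}).$$
*Given a single sample of size $n$, split it into halves, compute the estimator with each half in turn as the first sample, and let $\bar F_n$ be the average. Then, for every bounded Lipschitz function $\phi$ and a standard normal variable $N$,*
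$$\sup_{\mathcal P}\big|E\phi\big(n^{1/2}\{\bar F_n-F(1)\}\big)-E\phi(\sigma N)\big|\to0.\tag{5.1}$$

**Proof.** For fixed $m$, Theorem 4.2 gives $\mathcal R_n=o_P(n^{-1/2})$. By the martingale isometry and a diagonal argument, the representation will follow from
$$\lim_{m\to\infty}\limsup_{n\to\infty}\sup_{\mathcal P}\int_0^1nE\sum_j\{W_j(t)-n^{-1}R_j(t)w_t(X_j(t))\}^2dt=0.\tag{5.2}$$
The central limit theorem then gives (5.1).

Keep $m$ fixed at first. Apply Theorem 2.2 with $\tau=t_k$, $\varphi=0$ and a smooth $f$. Together with (2.8), it shows that $\sum_iW_i(t_k)f(X_i(t_k))-\int fq_{t_k}\to0$ in probability. The weights have sum at most one, and the functions $\pi_{t_k,t_{k+1}}(\cdot,y)$ form a bounded equicontinuous family. Hence
$$E\|\hat q_k-\bar q_k\|^2\to0,\qquad\bar q_k(y)=\int q_{t_k}(x)\pi_{t_k,t_{k+1}}(x,y)\,dx.\tag{5.3}$$
Here $\bar q_k\le K$, and the argument that led to (2.4) gives $e^{-A/(m+1)}\bar q_k\le q_{t_{k+1}}\le\bar q_k$. Insert (5.3) into (2.9) and use (2.8). For all large $m$ this yields
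$$\limsup_{n\to\infty}\sup_tnE\sum_jW_j(t)^2\le K,\tag{5.4}$$
with $K$ independent of $m$. So it is enough to treat the integrand of (5.2) uniformly for $t\ge\epsilon$, where $\epsilon>0$ is arbitrary.

For random vectors, write $v\approx v'$ if $nE\sum_j(v_j-v_j')^2$ tends to zero in the double limit of (5.2). Let $t_{k+1}\le t<t_{k+2}$ and $s=t_{k+1}$. A subject leaves the risk set between two consecutive mixing times with conditional probability at most $K/m$. With (2.8) and (5.4), this gives
$$W(t)\approx W(s),\qquad W(s-)\approx W(t_k).$$

Suppose that $s$ is regular. By (2.6) and the equicontinuity of $p_s$, each cube with vertex $X_i(s)$ contains $\ell_np_s(X_i(s))\{1+o(1)\}$ subjects at risk. Their centroid lies within $o(h)$ of the centre of the cube. The least norm solution of the linear equations for the coefficients then tends to $(2^{-d},\dots,2^{-d})$. It is eventually positive, so it is the solution used in (1.1). Consequently, almost surely and uniformly in $i$ and $j$,
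$$\omega_{ij}(s)=\{1+o(1)\}R_i(s)\tilde\omega_{ij},\qquad\tilde\omega_{ij}=\frac{R_j(s)\,I(i\ne j,\ |X_i(s)-X_j(s)|<h)}{n(2h)^d\,p_s(X_j(s))}.$$
By (2.6), $(\tilde\omega_{ij})$ has bounded row and column sums. On the negligible event that $s$ is irregular, all these quantities are bounded by a power of $n$. Therefore
$$W_j(s)\approx\sum_iW_i(t_k)\tilde\omega_{ij}.$$

Now condition on $\mathcal F_{t_k}$ and on the history of subject $j$. The variable
$$(2h)^{-d}\sum_{i\ne j}W_i(t_k)I(|X_i(s)-X_j(s)|<h)$$
has conditional variance at most $K_mh^{-d}\sum_iW_i(t_k)^2$, whose expectation is at most $K_m/\ell_n$. Its conditional mean differs from $\hat q_k(X_j(s))$ by at most $o(1)+K_mW_j(t_k)$. By (5.3), it follows that
$$W_j(s)\approx n^{-1}R_j(s)w_s(X_j(s))\approx n^{-1}R_j(t)w_t(X_j(t)).$$
The last step uses the equicontinuity of $w$ and $t-s\le1/m$. This proves (5.2). ∎

**Remark 5.2** *Suppose that (C1)-(C3) hold with a constant smaller than $A$. Perturb $p_0$, $\beta$ and $\alpha$ in the bounded directions $p_0\{u(0,\cdot)-F(1)\}$, $w\nabla u$ and $\alpha w(1-u)$, keeping the censoring mechanism fixed. This path stays in $\mathcal P$ and has score $\xi$. By Itô's formula for $U$, the derivative of $F(1)$ along it is $\sigma^2$. So $\sigma^2$ is the information bound at such models.*

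## 6 Optimality of the rates

The lower bounds already hold when $X$ is known to be a driftless Brownian motion with uniform initial distribution. Infima are taken over all estimators based on $n$ subjects.

**Theorem 6.1** *For all large $n$ the following hold.*

*(i) For every $d$, $\ \inf\sup_{\mathcal P}E|\hat\theta-F(1)|\ge c\,(n^{-1/2}+n^{-4/(d+2)})$.*

*(ii) For every $d$ and $x$, $\ \inf\sup_{\mathcal P}E|\hat\theta-F_x(1)|\ge c\rho_n$.*

*(iii) Over the class of Theorem 3.1(ii), $\ \inf\sup E|\hat\theta-\lambda_x(t)|\ge cn^{-2/5}$.*

*Moreover, if $d\ge6$, no sequence of estimators satisfies (5.1), for any uniformly bounded choice of $\sigma$.*

**Proof.** We start with the bounds that need only two models. Take no censoring, and compare $\alpha=1$ with $\alpha=1+v$, where $0\le v\le1$. The Kullback-Leibler divergence between the two samples is at most $n\|v\|_2^2$. If this stays bounded, the minimax risk is at least a constant times the difference between the two targets (Tsybakov (2009), Theorem 2.2).

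The choice $v=n^{-1/2}$ gives the term $n^{-1/2}$ in (i). For (iii), take $v(s)=cb_n^2\phi\{(s-t)/b_n\}$, where $\phi\ge0$ is a smooth bump with $\phi(0)=1$. For small $c$, both models have $|f_x''|\le2$.

For (ii), take
$$v(s,y)=\frac{c}{n\rho_n}(s+h_0^2)^{-d/2}\,I(|y-x|\le s^{1/2}).$$
Since $n\rho_n$ is at least a constant times $h_0^{-d}$, we have $v\le1$ for small $c$. Also $n\|v\|_2^2\le K$. Brownian motion started at $x$ satisfies $|X(s)-x|\le s^{1/2}$ with probability bounded below. So the two values of $F_x(1)$ differ by at least a constant times
$$E\Big\{\int_0^1v(s,X(s))\,ds\,\Big|\,X(0)=x\Big\}\ge c\rho_n.$$

It remains to treat $F(1)$ for $d\ge6$. We use random signs on small cells, as in Robins and Ritov (1997) and Robins et al. (2009), but give the cells the parabolic shape of Brownian motion. Fix $\Theta\ge4$, and put
$$J=\lceil(\Theta n^2)^{1/(d+2)}\rceil,\qquad k=J^{d+2}.$$
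Divide $[0,1]\times\mathbb T$ into $k$ cells $\mathcal Q$ of duration $J^{-2}$ and side $J^{-1}$. Let $z(t,y)$ take independent, symmetric values $z_{\mathcal Q}=\pm1$ on the cells. Given $z$ and the path of $X$, let $Y$ and $C$ be independent with hazards $1+z(t,X(t))$ and $1-z(t,X(t))$. Denote this model by $P_z$, and the model with $z\equiv0$ by $P_0$. All of them belong to $\mathcal P$. Write $\theta_z$ and $\theta_0$ for the corresponding values of $F(1)$.

In each of these models, $T$ has hazard $2$ and is independent of $X$. Only the indicators $\delta_i$ depend on $z$. If the points $(T_i,X_i(T_i))$ with $T_i\le1$ fall in distinct cells, then under the mixture of the $P_z^n$ their indicators are independent fair coins, as they are under $P_0^n$. Each cell has probability at most $2/k$. So the total variation distance between the mixture and $P_0^n$ is at most
$$n^2/k\le1/\Theta.\tag{6.1}$$

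Let $\Lambda_{\mathcal Q}$ be the time that $(t,X(t))$ spends in $\mathcal Q$ during $[0,1]$. Then $1-\theta_z=e^{-1}E\exp(-\sum_{\mathcal Q}z_{\mathcal Q}\Lambda_{\mathcal Q})$. The average of this over the signs is
$$e^{-1}E\prod_{\mathcal Q}\cosh\Lambda_{\mathcal Q}\ge e^{-1}\Big(1+\frac12\sum_{\mathcal Q}E\Lambda_{\mathcal Q}^2\Big)\ge e^{-1}+cJ^{-2}.$$
The last step holds because, in each of the $J^2$ time intervals, the path stays in a single cube with probability bounded below.

Changing one sign changes $\theta_z$ by at most $2E\Lambda_{\mathcal Q}=2/k$. By the Efron-Stein inequality, $\operatorname{Var}\theta_z\le K/k=o(J^{-4})$. Hence, with probability tending to one over the signs,
$$\theta_0-\theta_z\ge cJ^{-2}.\tag{6.2}$$
Take $\Theta=4$ and consider the event $\{\hat\theta>\theta_0-cJ^{-2}/2\}$. By (6.1), either its complement has probability at least $1/4$ under $P_0^n$, or it has probability at least $1/2$ under the mixture. In both cases the maximal risk is at least a constant times $J^{-2}$. This proves (i).

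Finally, suppose that $d\ge6$ and that $\hat\theta$ satisfies (5.1) with bounded $\sigma$. The gap in (6.2) is at least $c\Theta^{-1/4}n^{-1/2}$, with $c$ independent of $\Theta$. The mean of $\tanh\{n^{1/2}(\hat\theta-\theta_0)\}$ tends to zero under $P_0^n$. Under the mixture, (5.1) and (6.2) show that it is at most $-c'\Theta^{-1/4}+o(1)$, where $c'>0$ is also independent of $\Theta$. By (6.1), the two means differ by at most $2/\Theta$. This is impossible for large $\Theta$. ∎

**Remark 6.2** *If the covariate is constant in time, use cells that depend on $y$ only. Each path then stays in one cell, and the gap in (6.2) does not shrink as the cells become small. This is the obstruction of Robins and Ritov (1997). A Brownian path visits many cells and averages their signs, which reduces the gap to the duration of a single cell.*

## References

Aronson, D.G. (1968). Non-negative solutions of linear parabolic equations. *Ann. Scuola Norm. Sup. Pisa*, **22**, 607-694.

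Bagkavos, D., Isakson, A., Mammen, E., Nielsen, J.P. and Proust-Lima, C. (2025). Superefficient estimation of future conditional hazards based on time-homogeneous high-quality marker information. *Biometrika*, **112**, asaf008.

Bahouri, H., Chemin, J.-Y. and Danchin, R. (2011). *Fourier analysis and nonlinear partial differential equations.* Springer, Heidelberg.

Beran, R. (1981). Nonparametric regression with randomly censored survival data. Technical report, Univ. California, Berkeley.

E, W., Hutzenthaler, M., Jentzen, A. and Kruse, T. (2019). On multilevel Picard numerical approximations for high-dimensional nonlinear parabolic partial differential equations and high-dimensional nonlinear backward stochastic differential equations. *J. Sci. Comput.*, **79**, 1534-1571.

Efron, B. (1967). The two sample problem with censored data. *Proc. Fifth Berkeley Symp. Math. Statist. Probab.*, **4**, 831-853.

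Karandikar, R.L. (1995). On pathwise stochastic integration. *Stoch. Proc. Appl.*, **57**, 11-18.

Malani, H.M. (1995). A modification of the redistribution to the right algorithm using disease markers. *Biometrika*, **82**, 515-526.

McKeague, I.W. and Utikal, K.J. (1990). Inference for a nonlinear counting process regression model. *Ann. Statist.*, **18**, 1172-1187.

Mou, W. (2025). Statistical guarantees for continuous-time policy evaluation: blessing of ellipticity and new tradeoffs. arXiv:2502.04297.

Nielsen, J.P. (2000). Super-efficient prediction based on high-quality marker information. *ASTIN Bull.*, **30**, 295-303.

Nielsen, J.P. and Linton, O.B. (1995). Kernel estimation in a nonparametric marker dependent hazard model. *Ann. Statist.*, **23**, 1735-1748.

Robins, J.M., Li, L., Tchetgen, E. and van der Vaart, A.W. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, **2**, 335-421.

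Robins, J.M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statist. Med.*, **16**, 285-319.

Robins, J.M. and Rotnitzky, A. (1992). Recovery of information and adjustment for dependent censoring using surrogate markers. In *AIDS epidemiology: methodological issues*, 297-331. Birkhäuser, Boston.

Robins, J.M., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A.W. (2009). Semiparametric minimax rates. *Electron. J. Statist.*, **3**, 1305-1321.

Stroock, D.W. and Varadhan, S.R.S. (1979). *Multidimensional diffusion processes.* Springer, Berlin.

Tsybakov, A.B. (2009). *Introduction to nonparametric estimation.* Springer, New York.

Van Keilegom, I. and Veraverbeke, N. (2001). Hazard rate estimation in nonparametric regression with censored data. *Ann. Inst. Statist. Math.*, **53**, 730-745.

Woodbury, M.A. and Manton, K.G. (1977). A random-walk model of human mortality and aging. *Theor. Popul. Biol.*, **11**, 37-48.

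Zeng, D. (2004). Estimating marginal survival function by adjusting for dependent censoring using many covariates. *Ann. Statist.*, **32**, 1533-1555.
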